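# The Number of Gaussian Components Needed for Tracking Muscle Contraction Levels on Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—Objective:** Gokcesu, Gokcesu, Ertan and Ergeneci track the power of a bounded EMG signal by predicting one Gaussian per sample. Their log-loss regret bound is $O(CM^2\log^2T)$ for $C$ contractions, $T$ samples and dynamic range $M$. We determine how far it can be improved by predicting a mixture of $k\ge2$ zero-mean Gaussians. **Methods:** We construct an adversary that limits how quickly a small mixture can react to a change, and match it with algorithms that know $T$ and $M$. **Results:** Consider deterministic algorithms on individual sequences, with $T$ large, $1\le C\le\sqrt T$ and $\log^8T\le M\le T$. The minimax regret is $\Theta(C\log^2M\log T)$ for $k=2$, $\Theta(C\log T+C\log M\sqrt{\log T})$ for $k=3$, and $\Theta(C\log T)$ for every $k\ge4$. **Conclusion:** In this setting, when $M=T^a$ with fixed $0<a\le1$, a contraction costs order $\log^3T$, $\log^{3/2}T$ and $\log T$ with two, three and four components. **Significance:** Although the benchmark uses one Gaussian at a time, exactly four are then needed to match the regret order of unrestricted mixtures.

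## I. INTRODUCTION

The power of an electromyography (EMG) signal indicates how strongly a muscle is contracted. In [1], tracking this power is posed as sequential prediction under log-loss, against a zero-mean Gaussian whose variance is constant on each of $2C+1$ segments. The stated regret bound is $7M^2(2C+1)\log^2(2T)$, where $1/M$ is the noise floor relative to full scale. For a good sensor $M$ is large: a range of 40 dB gives $M=10^4$.

One line of work keeps the prediction inside the model. Fixed share [2], the aggregating algorithm [3] and their descendants [4]–[6] give logarithmic or nearly logarithmic regret per switch, divided by a curvature constant. Here that constant is polynomially small in $M$. Some such loss is unavoidable, because in-model predictions pay for the ratio between the true and the modeled variance of the sufficient statistic [7].

Another line of work predicts with a Bayesian mixture, for which order $\log T$ per change is optimal [8], [9]. Scale mixtures of Gaussians are also an established model for EMG [10]. However, the number of components in the Bayesian prediction grows with time. The closest earlier work on what lies between the two approaches is [7], [11]. There, a slight flattening of the maximum likelihood prediction restores the optimal rate against a single parameter. Those results concern a fixed model as $T\to\infty$, and cover neither changes of level nor a growing dynamic range.

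We give a deterministic tracker a budget of $k$ Gaussians and find its minimax regret on individual sequences for every $k\ge2$, when $T$ is large, $1\le C\le\sqrt T$ and $\log^8T\le M\le T$. The rates have the following explanation. One component must stay wide as insurance against a full-scale sample, and another must follow the current level. A third can watch for a rise or for a fall, but not for both. A fourth removes this conflict. To our knowledge, neither the lower bounds for two and three components nor the matching algorithms were known.

Our algorithms build on the power means of [3], the interval analysis of fixed share [4], [12], and the flattening idea of [11]. Restarts triggered by the data are used for stochastic mean tracking in [13]. Staking an accumulated lead is in the spirit of [14], and running tests for several sizes of change goes back to [15].

Section II fixes the model and Section III proves the lower bounds. Section IV gives the algorithm for two components, and Section V those for three and four. Section VI combines and compares the results, and Section VII concludes.

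## II. PRELIMINARIES

### A. Signal and Prediction Models

The samples $x_t\in[-1,1]$ are arbitrary, and we write $y_t=x_t^2$. Up to the factor $1/\sqrt{2\pi}$, which cancels from every regret, the zero-mean Gaussian density with variance $\nu$ is
$$f_\nu(y)=\nu^{-1/2}e^{-y/(2\nu)}.$$
A *$k$-component algorithm* maps the past samples deterministically to a convex combination $q_t$ of at most $k$ functions $f_\nu$. Any positive variances are allowed. The algorithm may depend on $T$ and $M$.

### B. Log-loss and Regret

For an interval $I$ and a sequence of positive functions $q_t$, let $\ell_I(q)=-\sum_{t\in I}\log q_t(y_t)$. We write $\ell_I(\nu)$ when $q_t=f_\nu$ throughout. The regret on $I$ against the level $\nu$ is $\ell_I(q)-\ell_I(\nu)$.

As in [1], a *comparator* is a sequence $\nu_t\in[1/M,1]$ with at most $2C$ changes. The minimax regret is
$$R_k=\inf_{\text{$k$-component algorithms}}\ \sup_{(y_t),(\nu_t)}\ \sum_{t=1}^T\log\frac{f_{\nu_t}(y_t)}{q_t(y_t)}.$$
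It is nonincreasing in $k$ and nondecreasing in $M$.

### C. Asymptotic Notation

Logarithms are natural. We assume $M\ge e$, $T\ge2$ and $1\le C\le T$, and put
$$L=\log M,\qquad K=\log(MT).$$
All constants in $O$, $\Omega$ and $\Theta$ are absolute. We write $a^+=\max(a,0)$.

## III. LOWER BOUNDS

In this section $n=\lfloor T/C\rfloor$ exceeds a large absolute constant, $\Lambda=\log n$, and $\Lambda^8\le M\le n$. Put $\nu_0=M^{-1/2}$ and $Z=L/8$, so that $Z\ge5$ and $\nu_0Z\le1$. The gain of a mixture $h$ over the level $\nu_0$ at the sample $y=\nu_0z$ is
$$\varphi_h(z)=\log\frac{h(\nu_0z)}{f_{\nu_0}(\nu_0z)}.$$
We first show that a mixture which risks little can gain little.

**Lemma 1.** *There is an absolute constant $A\ge1$ such that, if $\omega>0$ and $\varphi_h\ge-\omega$ on $[0,Z]$, then:*

*(a) $\varphi_h(4)\le A\omega$;*

*(b) if $h$ has one component, $\varphi_h(0)\le\omega/(Z-1)$;*

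*(c) if $h$ has at most two components, $\varphi_h(0)\le A\omega$ or $\varphi_h(Z)\le AZ^2\omega$.*

*Proof.* The function $\varphi=\varphi_h$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Also $\varphi(1)\le0$, since $f_\nu(\nu_0)$ is largest at $\nu=\nu_0$. With one component $\varphi$ is affine, and (b) follows.

Convexity gives $\varphi(z)\ge-\omega z$ for $z\ge Z$. Hence $\varphi(z)+\omega(1+z)\ge0$ for all $z\ge0$. If $\zeta$ is chi-squared with one degree of freedom, then $\mathbb Ee^{\varphi(\zeta)}=1$. By Jensen's inequality, $\mathbb E[\varphi(\zeta)+\omega(1+\zeta)]\le2\omega$. Therefore $\varphi\le O(\omega)$ at some point of $[4,5]$, and $|\varphi|=O(\omega)$ on $[1,4]$ by convexity. This proves (a).

It follows that $|\varphi'|=O(\omega)$ on $[2,3]$, so $\varphi''(z_0)=O(\omega)$ for some $z_0\in[2,3]$. With two components, $\varphi''$ is a constant multiple of $p(z)(1-p(z))$, where $p(z)$ is the posterior weight of one component. Since $p$ is monotone, $\varphi''$ is unimodal. Thus $\varphi''\le\varphi''(z_0)$ on $[0,z_0]$ or on $[z_0,Z]$. Taylor's formula at $z_0$ gives (c). ∎

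The adversary below holds the algorithm's gains small for a long time, while producing samples that strongly favor another level.

**Theorem 1.** *Under the assumptions of this section,*
$$R_2=\Omega(CL^2\Lambda),\qquad R_3=\Omega\big(C(\Lambda+L\sqrt\Lambda)\big),\qquad R_k=\Omega(C\Lambda)\ \text{ for every }k.$$

*Proof.* We use $C$ blocks of length $n$. In each block, the comparator equals $\nu_0$ outside at most one interval. There are three strategies, one for general $k$, one for $k=2$ and one for $k=3$. Each has a target $\Gamma\le L^2\Lambda$, specified below.

A block is divided into *runs*. Each run starts with $\omega=n^{-1/2}$. At time $t$, the adversary applies the first rule that is applicable.

1. (Only in the strategies for $k=2,3$.) If $q_t(1)<e^{-\Gamma-1}$, play $y_t=1$ and stop.
2. If $\varphi_{q_t}(z)<-\omega$ for some $z\in[0,Z]$, play $y_t=\nu_0z$ and start a new run.
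3. Play $y_t=\nu_0z$ for a *probe* $z\in[0,Z]$, and add $\varphi_{q_t}(z)^+$ to $\omega$. Stop if the run is now *complete*.

We will check that $\omega\le1$ throughout, and that a run has at most $\Lambda^2$ probes. During a run, its regret against $\nu_0$ is at least $n^{-1/2}-\omega$. A run ended by Rule 2 therefore has regret at least $n^{-1/2}$. In particular, until Rule 1 is used, the regret of the block against $\nu_0$ is at least $-1$.

Suppose $k\in\{2,3\}$ and Rule 3 applies. Some component has $f_\nu(1)\ge e^{-\Gamma-1}$. Since $f_\nu(1)\le e^{-1/(4\nu)}$, it satisfies $1/\nu\le4\Gamma+4\le M^{1/4}$. For $z\in[0,Z]$,
$$\frac{f_\nu(\nu_0z)}{f_{\nu_0}(\nu_0z)}\le\sqrt{\nu_0/\nu}\,e^{Z/2}\le M^{-1/16}<e^{-1}\le e^{\varphi_{q_t}(z)}.$$
Deleting this component and renormalizing thus gives a mixture $h$ with at most $k-1$ components and $\varphi_h\ge\varphi_{q_t}\ge-\omega$ on $[0,Z]$. We apply Lemma 1 to $h$ in these two strategies, and to $q_t$ in the general one.

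*General $k$.* The probe is $z=4$, and a run is complete after $J=\lfloor\Lambda/(4\log(1+A))\rfloor$ probes. Each probe multiplies $\omega$ by at most $1+A$, so $\omega\le n^{-1/4}$. On a complete run, the level $2\nu_0$ beats $\nu_0$ by $J(1-\frac12\log2)\ge\Gamma:=J/2$.

*Two components.* The probe is $z=0$, and a run is complete after $J=\lfloor(Z-1)\Lambda/4\rfloor$ probes. Each probe multiplies $\omega$ by at most $1+1/(Z-1)$, so $\omega\le n^{-1/4}$. On a complete run, the level $1/M$ beats $\nu_0$ by $\Gamma:=JL/4$.

*Three components.* We may assume $L\ge\sqrt\Lambda$, since otherwise the general bound suffices. Let $p=\lfloor c\sqrt\Lambda\rfloor$, where $c>0$ is a constant with $c\le1/32$ and $c^2\log(1+A)\le1/8$. The probe is $0$ if $\varphi_{q_t}(0)\le A\omega$, and $Z$ otherwise. A run is complete once it has $p$ consecutive probes equal to $0$, or $p$ probes equal to $Z$ in total. It has at most $p^2$ probes, so Lemma 1(c) gives
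$$\omega\le n^{-1/2}(1+A)^{p^2}(1+AZ^2)^p\le n^{-1/4}.$$
In the first case, the level $1/M$ beats $\nu_0$ by $pL/4$ on the consecutive zeros. In the second, the level $2\nu_0$ beats $\nu_0$ on the run by at least $pZ/4-p^2/2\ge pZ/8$, because $p\le Z/4$. Both gains are at least $\Gamma:=pL/64$.

If the adversary stops at a complete run, the comparator uses the better level just described. If it stops by Rule 1, the comparator uses the level $1$ for that sample. Either way, the block has regret at least $\Gamma-1$ so far. If it never stops, the regret against $\nu_0$ is at least $\sqrt n/(\Lambda^2+1)-2\ge\Gamma$.

It remains to fill the unused steps. The predicted density has mass at most one on $[-1,1]$. Hence some sample has regret at least $\log\Pr(|\mathcal N(0,\nu_0)|\le1)\ge-4e^{-\sqrt M/2}\ge-1/n$ against $\nu_0$. Playing such samples gives $R_k\ge C(\Gamma-3)$. ∎

## IV. TRACKING WITH TWO COMPONENTS

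For a finitely supported distribution $\pi$ of variances and $0<\eta\le1$, define the power mean
$$P(y)=\big(\mathbb E_{\nu\sim\pi}f_\nu(y)^\eta\big)^{1/\eta}.\tag{1}$$
The next lemma dominates $P$ by two Gaussians. Its part (b) and its bounds on $b$ are needed only for $k=3$.

**Lemma 2.** *There are absolute constants $c_0>0$ and $A_0\ge1$ with the following property. Let $\rho\ge e$, let $\pi$ be supported in $[a/\rho,a]$, and let $\eta\le c_0/\log^2\rho$. Then there are $\mu\in[a/\rho,2a]$ and $b\in[0,1/48]$ with*
$$\frac{\operatorname{Var}_\pi(a/\nu)}{96\rho^5}\le b\le\operatorname{Var}_\pi(a/\nu)$$
*such that, on $[0,\infty)$:*

*(a) $P\le(1-2b)f_\mu+bf_{4a}$;*

*(b) $P\le(1+\kappa)f_\mu+bf_\tau$ whenever $\tau\ge4a$ and $\kappa:=A_0bg^2e^{A_0\eta g}\le1$, where $g=\log(\rho\tau/a)$.*

*Proof.* By scaling, take $a=1$. Put $\lambda=\log\rho$. For $\mu_0\in[1/\rho,1]$, let $r=\mu_0/\nu$ and $u=\min(r-1,2\lambda)$. By the intermediate value theorem, we can choose $\mu_0$ with $\mathbb Eu=0$. Define
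$$b=\frac{\mathbb Eu^2}{96\lambda},\qquad\mu=\frac{\mu_0}{1-2b},\qquad z=\frac y{\mu_0},\qquad\psi(z)=(1+z)^2e^{\eta z/2}.$$
From $\mathbb E(u+1)(2\lambda-u)\ge0$ we get $b\le1/48$. The variance bounds hold because $|u|\ge|r-1|/\rho$ and $u$ is a 1-Lipschitz function of $r$.

We have $\log r\le u-u^2/(6\lambda)$. When $u=r-1$, this follows from $\log(1+u)\le u-u^2/(2(1+u^+))$. When $u=2\lambda$, it follows from $\log r\le\lambda$. Hence
$$\log\frac{f_\nu}{f_{\mu_0}}=\frac{\log r-(r-1)z}2\le X:=\frac u2(1-z)-\frac{u^2}{12\lambda}.$$
Here $\mathbb EX=-8b$, $|X|\le|u|(1+z)$ and $X\le\lambda+z/2$. Apply $e^x\le1+x+\frac12x^2e^{x^+}$ to $x=\eta X$. For small $c_0$ this gives $\log(P/f_{\mu_0})\le-8b+96\eta\lambda b\psi(z)$. Since $\log(f_\mu/f_{\mu_0})\ge-2b+bz$,
$$\log(P/f_\mu)\le-6b-bz+96\eta\lambda b\,\psi(z).\tag{2}$$

For $\tau\ge4$, let $G=f_\tau/f_\mu$ and $Z_\tau=A'\log(\rho\tau)$. For $\eta\le1/8$ and a large absolute constant $A'$,
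$$G(z)\ge(\rho\tau)^{-1/2}e^{z/8}\ge4\psi(z)\ge4\qquad(z\ge Z_\tau).$$
Choose $c_0$ so small that $96\eta\lambda(1+Z_4)e^{\eta Z_4/2}\le1$. Then (2) gives
$$P\le(1-2b)f_\mu\ \text{ for }z\le Z_4,\qquad P\le e^{b\psi(z)}f_\mu\ \text{ for all }z.\tag{3}$$

We claim that if $P\le2f_\mu$ at $Z_\tau$, then $P\le(1-2b)f_\mu+bf_\tau$ for all $z\ge Z_\tau$. Where $bG\le2$, we have
$$P/f_\mu\le e^{bG/4}\le1+bG/2\le1-2b+bG.$$
Otherwise, let $z_1\le z$ be the first point of $[Z_\tau,\infty)$ with $bG\ge2$. At $z_1$ we have $P\le2f_\mu\le bf_\tau$, by the hypothesis if $z_1=Z_\tau$ and by the last display if not. Since $P/f_\tau$ is nonincreasing, $P\le bf_\tau$ also holds at $z$. This proves the claim.

Taking $\tau=4$ gives (a). For (b), choose $A_0$ so that $\kappa\ge2b\psi(Z_\tau)$. Then (3) gives $P\le(1+\kappa)f_\mu\le2f_\mu$ for $z\le Z_\tau$, and the claim covers the remaining $z$. ∎

To choose $\pi$, we run fixed share [2] on the grid $\mathcal G=\{ae^{-j/T}:j=0,1,\dots\}\cap[a/\rho,a]$. Starting from the uniform distribution, let $P_t$ be the power mean (1) of $\pi_t$, and set
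$$\pi_{t+1}(\nu)=\Big(1-\frac1T\Big)\pi_t(\nu)\Big(\frac{f_\nu(y_t)}{P_t(y_t)}\Big)^\eta+\frac1{T|\mathcal G|}.\tag{4}$$
The following bound is standard [4], [12].

**Lemma 3.** *For every interval $I$ and every $\nu\in[a/\rho,a]$,*
$$\ell_I(P)-\ell_I(\nu)\le\eta^{-1}\log\big(4T(1+T\log\rho)\big)+\tfrac12.$$

*Proof.* Rounding $\nu$ up to the grid increases its loss by at most $1/(2T)$ per step. A grid point has weight at least $1/(T|\mathcal G|)$ at the start of $I$, and at most one after $I$. Iterate (4), and use $(1-1/T)^T\ge1/4$ and $|\mathcal G|\le1+T\log\rho$. ∎

**Theorem 2.** *A two-component algorithm has regret $O(L^2\log(TL))$ on every interval against every level in $[1/M,1]$. Hence $R_2=O(CL^2\log(TL))$.*

*Proof.* Take $a=1$, $\rho=M$ and $\eta=c_0/L^2$. Predict with the right side of Lemma 2(a), normalized. Its mass before normalization is $1-b\le1$, so $q_t\ge P_t$. Apply Lemma 3. ∎

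## V. TRACKING WITH THREE AND FOUR COMPONENTS

The algorithm works in epochs. It first acquires the level to within a constant factor, and then runs fixed share on a window around it. Meanwhile, it stakes its accumulated lead on a narrow component. It restarts only after it has beaten every fixed level over the whole epoch.

### A. The Algorithm

The parameters are
$$k=4:\quad\eta=\eta_0,\ \ H=K;\qquad\qquad k=3:\quad\eta=\min(\eta_0,\sqrt K/L),\ \ H=K+L\sqrt K,$$
together with
$$B=e^{21},\qquad\tau=8B,\qquad N=\lceil A_1H\rceil,\qquad L'=\log(\tau MN).$$
We fix absolute constants in this order: a small $\eta_0\le c_0/\log^2(B^2)$, then large $A_1$, $D$ and $K_0$. We take $A_1\ge14$ so large that the bound of Lemma 3 with $\rho=B^2$ is at most $N$. In particular, $K\le N/14$.

If $K<K_0$, predicting $f_1$ has regret at most $TL/2=O(1)$. We therefore assume $K\ge K_0$, which ensures $L'\le2K$ and $\eta\ge1/K$. For $k=3$, it also ensures $\eta L'\le2\sqrt K$ and $L'(1+\log N)\le N$.

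*Epochs.* Time is counted from the start of the current epoch. Let
$$s_t=\frac1M+\sum_{i\le t}y_i,\qquad F_t(\nu)=\frac12\Big(t\log\nu+\frac{s_t}\nu\Big)=\ell_{[1,t]}(\nu)+\frac1{2M\nu}.$$
The minimizer of $F_t$ is $\bar\nu_t=s_t/t$, and the minimum is $F_t^*=\frac t2(\log\bar\nu_t+1)$. The epoch ends after step $t$ if
$$\ell_{[1,t]}(q)\le F_t^*-\tfrac12.\tag{5}$$
Otherwise we call step $t$ *open*.

*Reference.* In the *acquisition phase* $t\le N$, put $m_t=s_{t-1}/N$. Let $P_t$ be the uniform mixture of $f_\tau$, $f_{a_t}$ and, for $k=4$ only, $f_{a'_t}$, where
$$a_t=\frac{2s_{t-1}}te^{\beta_t},\qquad a_t'=s_{t-1}e^{2L'/t},\qquad\beta_t=\begin{cases}2L'/t,&k=3,\\1+4L'/t^2,&k=4.\end{cases}$$
In the *tracking phase* $t>N$, put $m_t=m:=s_N/N\le2$. Let $P_t$ come from (4) on the *window* $[m/B,Bm]$, started at time $N+1$. Let $\mu,b,\kappa$ be given by Lemma 2 for $\pi_t$, with $a=Bm$, $\rho=B^2$ and the above $\tau$. Put
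$$v_t=\operatorname{Var}_{\pi_t}(Bm/\nu)+K/T.$$
In both phases, $P_t\le\sqrt{B/m_t}$.

*Depth.* Let $z_t=y_t/m_t$. For each $d\in\{D,2D,4D,\dots\}$ with $d\le K$, let $n_d=\lceil DH/d\rceil$. The depth $d$ *fires* at time $t>n_d$ if the previous $n_d$ values of $z$ have mean at most $e^{-2d}$. Let $d_t$ be the largest depth that fires, or $D$ if none does. Step $t$ is a *hit* if $z_t\le e^{-d_t}$, and a *miss* otherwise.

*Lead.* Let $V_1=1$ and
$$1+V_{t+1}=(1+V_t)\Big(1+\frac{3K}T\Big)\frac{q_t(y_t)}{P_t(y_t)}.\tag{6}$$

*Prediction.* We predict $q_t=(1-1/T)\tilde q_t+f_\tau/T$. At a *fast* step,
$$\tilde q_t=(1-\alpha)Q+\alpha f_{m_te^{-d_t}},\qquad\alpha=\frac{V_t}{4(1+V_t)}.$$
With $W=e^{5A_0\sqrt K}$, the fast steps and their mixtures $Q$ are as follows.

| Case | $Q$, before normalization |
|---|---|
| (i) $t\le N$ | $P_t$ |
| (ii) $t>N$, $k=4$ | $(1-2b)f_\mu+bf_{4Bm}$ |
| (iii) $t>N$, $k=3$, $V_t\ge4B$ | $f_{Bm}$ |
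| (iv) $t>N$, $k=3$, $Wv_t\le V_t<4B$ | $(1+\kappa)f_\mu+bf_\tau$ |

The remaining steps have $k=3$, $t>N$ and $V_t<Wv_t$, and are called *slow*. At a slow step, $\tilde q_t$ is the normalization of
$$Q_1=(1-2b)f_{\mu/(1+\gamma)}+\Big(b+\frac\gamma{20}\Big)f_{4Bm},\qquad\gamma=\frac{c_1V_t}{1+V_t},$$
where $c_1$ is a small constant depending only on $B$. In every case $q_t$ has at most $k$ components. Also, $-\log q_t(y_t)\le\log T+\frac12(\log\tau+1)\le2K$.

### B. Growth of the Lead

**Lemma 4.** *There is $c_2\in(0,1)$, depending only on $B$, such that:*

*(a) $V_{t+1}\ge\max(c_2V_t,K/T)$ at every step;*

*(b) $V_{t+1}\ge e^{d_t/4}V_t$ at a fast hit, and $V_{t+1}\ge e^{c_2}V_t$ at a slow hit;*

*(c) $V_{t+1}\ge c_2v_t$ at a slow step;*

*(d) $\log(v_{t+1}/v_t)\le\eta(1+z_t)/c_2$ for $t>N$.*

*Proof.* Write $V=V_t$, which is positive by induction, and $\tilde V=(1+V)\tilde q_t(y_t)/P_t(y_t)-1$. Since $(1+3K/T)(1-1/T)\ge1+K/T$, we have $V_{t+1}\ge\tilde V+K/T$ whenever $\tilde V\ge0$.

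At a fast step,
$$\tilde V=\Big(1+\frac{3V}4\Big)\frac Q{P_t}-1+\frac V4\cdot\frac{f_{m_te^{-d_t}}}{P_t}.\tag{7}$$
In cases (i) and (ii), $Q\ge P_t$. In case (iii), $Q\ge P_t/B$ and $V\ge4B$. In case (iv), we have $g=\log(B\tau/m)\le2L'$, so
$$\kappa\le16A_0K^2e^{4A_0\sqrt K}v_t\le\frac{Wv_t}{100B}\le\frac V{100B}<1.$$
Lemma 2(b) and $b\le\kappa$ then give $Q\ge(1-2\kappa)P_t$, where $2\kappa(1+V)\le V/10$. In all four cases, the first two terms of (7) sum to at least $V/(2B)$. At a hit, the last term is at least $Ve^{(d_t-1)/2}/(4\sqrt B)$. This exceeds $Ve^{d_t/4}$ when $D$ is large.

At a slow step, let $Q_0=(1-2b)f_\mu+bf_{4Bm}\ge P_t$ and $\zeta=y_t/\mu$. We have $f_{\mu/(1+\gamma)}/f_\mu\ge1+\gamma/3-\gamma\zeta/2$ and $f_{4Bm}/f_\mu\ge e^{\zeta/4}/(2B)$. Therefore
$$Q_1-Q_0\ge\gamma f_\mu\Big[(1-2b)\Big(\frac13-\frac\zeta2\Big)+\frac{e^{\zeta/4}}{40B}\Big].$$
The bracket is bounded below by a constant, and $f_\mu\le2Q_0$. At a hit, $\zeta\le Be^{-D}\le1/6$, so the bracket is at least $1/8$ and $f_\mu\ge Q_0$. Normalization multiplies $Q_1$ by at least $1+b-\gamma/20$. Hence $\tilde q_t/P_t\ge1+b/2-O(\gamma)$ always, and $\tilde q_t/P_t\ge1+\gamma/16$ at a hit. For small $c_1$, this gives $\tilde V\ge(V+b)/2$ always, and $\tilde V\ge(1+c_1/16)V$ at a hit. With the lower bound on $b$ in Lemma 2, this proves (a)–(c).

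For (d), the factor $(f_\nu/P_t)^\eta$ in (4) is at most $e^{\eta(\log B+Bz_t/2)}$. Bound the new variance by the second moment about the old mean. This gives
$$v_{t+1}\le e^{\eta(\log B+Bz_t/2)}v_t+B^4/T.$$
Finally, $1/T\le v_t/K\le\eta v_t$. ∎

Iterating (6) gives
$$0\le\log(1+V_{t+1})\le\log2+3K+\ell_{[1,t]}(P)-\ell_{[1,t]}(q).\tag{8}$$
At an open step (5) fails, and hence
$$0\le\log(1+V_{t+1})\le4K+\ell_{[1,t]}(P)-F_t^*.\tag{9}$$

### C. Behavior at Open Steps

For $t\le N$, define
$$\lambda_t=\log(s_t/N),\qquad\delta_t=\lambda_t-\lambda_{t-1}\ge0,\qquad U_t=\sum_{i\le t}i\delta_i=\sum_{i\le t}(\lambda_t-\lambda_{i-1}).$$

**Lemma 5.** *Let $t$ be open.*

*(a) If $t\le N$, then $\ell_{[1,t]}(P)\le F_t^*+3.5N$ and $U_t\le16N$. Moreover, $2\ell_I(P)\le|I|\lambda_t+15N$ for every interval $I\subseteq[1,t]$.*

*(b) If $t\ge N$, then $\ell_{[1,t]}(P)\le F_t^*+4.5N$ and $m/14\le\bar\nu_t\le e^{11}m$.*

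*In both cases, $\log(1+V_{t+1})\le5N$.*

*Proof.* (a) We first show that, for every step $t\le N$,
$$-2\log P_t(y_t)\le\lambda_{t-1}+\frac{t\delta_t}2+\varepsilon_t,\qquad\varepsilon_t=2\log3+1+\log\frac{2N}t+\beta_t.\tag{10}$$
Each component has weight at least $1/3$, so it suffices to find one good component. Note that $y_t=s_{t-1}(e^{\delta_t}-1)$.

- If $\delta_t\ge2L'/t$, use $-2\log f_\tau(y_t)\le\log\tau+1\le\lambda_{t-1}+L'+1$.
- If $\delta_t\le\beta_t$, use $\log a_t=\lambda_{t-1}+\log(2N/t)+\beta_t$ and $y_t/a_t\le t\delta_t/2$.
- Otherwise $k=4$ and $y_t\le a'_t$. Use $\log a_t'=\lambda_{t-1}+\log(N/t)+\log t+2L'/t$, where $\log t+2L'/t\le t\beta_t/2\le t\delta_t/2$.

This proves (10). Since $\sum_{t\le N}\log(N/t)\le N$ and $\sum_{t\le N}\beta_t\le2N$, the $\varepsilon_t$ sum to at most $7N$. Summing (10) gives
$$2\ell_{[1,t]}(P)\le t\lambda_t-U_t/2+7N\le2F_t^*-U_t/2+7N.$$
By (9), $U_t\le14N+16K\le16N$. Summing (10) over $I$ gives the remaining assertion.

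(b) We use induction on $t$. The case $t=N$ follows from (a). For $t>N$, the induction hypothesis and (8) give $\ell_{[1,t]}(q)\le F_{t-1}^*+4.5N+6K$. On the other hand, since $\bar\nu_t\ge e^{-K}$,
$$F_t^*-F_{t-1}^*\ge\frac{t-1}2\log\frac{\bar\nu_t}{\bar\nu_{t-1}}-\frac K2+\frac12.$$
As $t$ is open and $t-1\ge N$, it follows that $\bar\nu_t\le e^{10}\bar\nu_{t-1}$. Also $\bar\nu_t\ge\bar\nu_{t-1}/2$. Thus $\bar\nu_t$ lies in the window. With $r=m/\bar\nu_t$, part (a) and Lemma 3 give
$$\ell_{[1,t]}(P)\le F_N^*+\ell_{(N,t]}(\bar\nu_t)+4.5N=F_t^*-\frac N2(r-1-\log r)+4.5N.$$
By (9), $r-1-\log r\le10$. Hence $e^{-11}\le r\le14$, which completes the induction.

The bound on $V_{t+1}$ follows from (9). ∎

The lead is therefore bounded at open steps. We next show that a long and deep fall of the signal would violate this bound.

**Lemma 6.** *Let $I$ be an interval of open steps in one phase, with $|I|\le24N$. If the mean of $z_t$ on $I$ is at most $e^{-\Delta}$, where $0\le\Delta\le2L$, then $|I|\Delta=O(H)$.*

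*Proof.* We may assume $|I|\Delta\ge A_2H$, for a constant $A_2$ that is large in terms of $A_1$ and $D$. Then $\Delta\ge A_2/(48A_1)$ is large. Choose a depth $d$ with $\Delta/8<d\le\Delta/4$. We have
$$n_d\le16DH/\Delta\le|I|/2,\qquad|I|/n_d\le12A_1\Delta\le e^{\Delta/2}.$$
Any $n_d$ consecutive values of $z$ in $I$ thus have mean at most $e^{-\Delta/2}\le e^{-2d}$. Let $J$ be $I$ without its first $n_d$ steps. Then $|J|\ge|I|/2$, and $d_t\ge d$ throughout $J$.

*Misses.* Fix a depth $d'\ge d$, and cut $J$ into at most $2|J|/n_{d'}$ blocks of length at most $n_{d'}$. Consider the last miss with $d_t=d'$ in a block. The depth $d'$ fires there, so the preceding $n_{d'}$ values of $z$ sum to at most $n_{d'}e^{-2d'}$. Each earlier such miss in the block contributes more than $e^{-d'}$ to this sum. Hence the number of misses in $J$ is at most
$$2|J|\sum_{d'}\Big(\frac1{n_{d'}}+e^{-d'}\Big)\le\frac{6|J|}D\le\frac{|J|}4.$$

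*Slow hits.* These occur only in the tracking phase for $k=3$. Put
$$\Psi_t=\min\{\log(V_t/v_t),\ \log W+1\},\qquad\xi_t=\eta(1+z_t)/c_2.$$
By Lemma 4, the increment of $\Psi$ is at least $c_2-\xi_t$ at a slow hit, $-\xi_t$ at a fast hit, and $\log c_2-\xi_t$ at a miss. Just after the first slow step $t$ in $J$, we have $\Psi_{t+1}\ge\log c_2-\xi_t$. Also $\sum_Jz_t\le|J|$. Summing the increments from that point shows that the number of slow hits is
$$O\big(\sqrt K+|J|/D+\eta_0|J|\big),$$
with a constant independent of $\eta_0,A_1,D,A_2$. For $k=3$ we have $|J|\ge A_2H/(4L)\ge A_2\sqrt K/4$. This number is therefore at most $|J|/4$, for small $\eta_0$ and large $D$ and $A_2$.

At least half of the steps in $J$ are thus fast hits. By Lemma 4, for large $D$, the quantity $\log V_t$ increases across $J$ by at least
$$|J|\big(d/8+\log c_2\big)\ge|J|d/16\ge|I|\Delta/256.$$
It starts at no less than $-K$ and, by Lemma 5, ends at no more than $5N$. Hence $|I|\Delta=O(H)$. ∎

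### D. The Regret Bound

**Theorem 3.** *For $k\in\{3,4\}$, the algorithm has regret $O(H)$ on every interval against every level in $[1/M,1]$. Hence*
$$R_3=O\big(C(K+L\sqrt K)\big),\qquad R_4=O(CK).$$

*Proof.* By (5), a completed epoch has nonpositive regret against every such level. An interval consists of completed epochs and at most two parts of epochs. A single step has regret at most $2K+L/2$. It therefore suffices to consider an interval $I=(t_0,t]$ of open steps in one phase.

By (6) and Lemma 5, $\ell_I(q)\le\ell_I(P)+6N$, so we may replace $q$ by $P$. Let $\bar y$ be the mean of the samples on $I$. The best level is $\nu^*=\max(\bar y,1/M)$, and $\ell_I(\nu^*)\ge\frac12|I|\log\nu^*$.

*Acquisition phase.* Put $\Delta_0=\lambda_t-\log\nu^*\le2L$. By Lemma 5(a),
$$\ell_I(P)-\ell_I(\nu^*)\le\tfrac12|I|\Delta_0+7.5N.$$
Let $I'$ consist of the last $\lceil|I|/2\rceil$ steps of $I$. For $i\in I'$,
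$$\log m_i=\lambda_{i-1}\ge\lambda_t-U_t/i\ge\lambda_t-32N/|I|.$$
The mean of $z$ on $I'$ is thus at most $e^{-\Delta}$, where $\Delta=\Delta_0-32N/|I|-\log2$. Either $\Delta<0$, or Lemma 6 applies to $I'$. In both cases $|I|\Delta_0\le O(H)$.

*Tracking phase.* If $\nu^*$ lies in the window, Lemma 3 suffices. Otherwise write $\bar\nu=\bar\nu_t$, and let $\nu'$ be any level in the window. Use Lemma 5(a) on $[1,N]$, and Lemma 3 with $\bar\nu$ on $(N,t_0]$ and with $\nu'$ on $I$. This gives
$$\ell_{[1,t]}(P)\le F_t^*+\ell_I(\nu')-\ell_I(\bar\nu)+5.5N.$$
By (9),
$$\ell_I(\nu')\ge\ell_I(\bar\nu)-6N.\tag{11}$$

If $\nu^*>Bm$, let $\nu'$ be the harmonic mean of $\nu^*$ and $\bar\nu$. It lies in $[\bar\nu,2\bar\nu]$, and so in the window. Since $\ell_I(\nu)$ is convex in $1/\nu$, (11) gives
$$\ell_I(\nu^*)\ge\ell_I(\bar\nu)-12N\ge\ell_I(P)-13N.$$

If $\nu^*<m/B$, take $\nu'=\bar\nu/2$. Then
$$\ell_I(\nu')-\ell_I(\bar\nu)=\tfrac12|I|(\bar y/\bar\nu-\log2)\le-|I|/4,$$
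so (11) gives $|I|\le24N$. Lemma 6 now applies with $\Delta=\log(m/\nu^*)$. Using Lemma 3 with the level $m$,
$$\ell_I(P)-\ell_I(\nu^*)\le\tfrac12|I|(\Delta+1)+N=O(H).$$

Summing over the at most $2C+1$ segments of a comparator gives the bounds on $R_3$ and $R_4$. ∎

## VI. COMPARISONS

The lower and upper bounds meet over the following range.

**Theorem 4.** *Let $T$ exceed an absolute constant, let $1\le C\le\sqrt T$, and let $\log^8T\le M\le T$. Then*
$$R_k=\begin{cases}\Theta\big(C\log^2M\,\log T\big),&k=2,\\[2pt]\Theta\big(C\log T+C\log M\sqrt{\log T}\big),&k=3,\\[2pt]\Theta\big(C\log T\big),&k\ge4.\end{cases}$$

*Proof.* The upper bounds follow from Theorems 2 and 3, because $K\le2\log T$. For the lower bounds, apply Theorem 1 with $\min(M,n)$ in place of $M$. Since $n\ge\lfloor\sqrt T\rfloor$, we have $\log n=\Theta(\log T)$ and $\log\min(M,n)=\Theta(\log M)$. ∎

### A. A Single Gaussian

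For $k=1$, as in [1], an elementary argument shows that the regret is polynomial in $M$ in this range. Play $y_t=0$ when the predicted variance exceeds $2/M$, and $y_t=1$ otherwise. A zero costs at least $\frac12\log2$ against the level $1/M$, and a one costs $\Omega(M)$ against the level $1$. After $C$ ones, fill the remaining steps as in Theorem 1, using the level $1/M$. This gives $R_1=\Omega(\min(CM,T))$. Removing the polynomial dependence on $M$ from the bound of [1] thus requires a larger class of predictions.

### B. Unrestricted Mixtures

Fixed share with $\eta=1$ has regret $O(C\log T)$ in this range by Lemma 3, using the entire grid as its mixture. The general lower bound in Theorem 1, whose order is classical [8], does not depend on the number of components. Theorem 4 shows that four components attain this order throughout the range. Three attain it exactly when $\log M=O(\sqrt{\log T})$, and two never do.

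### C. Oracle with Power Level

One of the oracles considered in [1] knows the power levels but not their timing. The comparators in Theorem 1 take values in the fixed set $\{1/M,\nu_0,2\nu_0,1\}$. The lower bounds therefore persist when this set is announced in advance. In the range of Theorem 4, the extra regret with two or three components comes from reacting to changes, and knowing the possible levels does not remove it.

## VII. CONCLUSION

We determined the order of the minimax tracking regret for every budget of at least two Gaussian components, in the range of Theorem 4. When the dynamic range is $T^a$ with fixed $0<a\le1$, the second, third and fourth components each lower the order of the regret, and further components do not.

The lower bounds concern deterministic algorithms on individual sequences. They do not cover randomized algorithms against an adversary who cannot see the prediction, or samples drawn from the Gaussian model itself. Our algorithms use $T$ and $M$, have large constants, and maintain a grid whose size is at least of order $T$. Whether the same rates can be attained with the logarithmic computation per sample of [1] is left open.
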